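# A SHORT PROOF OF THE A.S. CONVERGENCE OF THE ONE-DIMENSIONAL KOHONEN ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract.* The theorem of Fort and Pagès on the equilibrium points of the one-dimensional Kohonen algorithm with log-concave stimuli is given a short, self-contained proof. Each state is compared with a translate of the equilibrium, and everything reduces to the sign of one integrand. No gradient is computed and no theorem on cooperative systems or stochastic approximation is needed. Uniqueness of the equilibrium and unconditional a.s. convergence come from the same argument.

*AMS subject classifications.* Primary 60J05; secondary 62L20.

*Key words and phrases.* Kohonen algorithm, log-concavity, stability, stochastic algorithms.

## Introduction

Kohonen's algorithm [8] moves a string of weights toward a sequence of random stimuli. In dimension one, weights that are ordered remain so, and the question is whether they converge. The main theorem of Fort and Pagès [5, Theorem 2] addresses this question for log-concave stimuli and a general neighborhood function. The purpose of this paper is to simplify its proof.

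**THE MODEL.** There are $n\ge2$ units and a nonincreasing neighborhood function $\sigma:\mathbb N\to[0,1]$ with $\sigma(0)=1$. The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. with a density $f$ that is positive on $(0,1)$. We set $f=0$ on $\mathbb R\setminus(0,1)$. The ordered states form the set
$$F_n^+:=\{x\in\mathbb R^n:\ 0<x_1<\dots<x_n<1\}.$$
For $x\in\overline{F_n^+}$, put $\tilde x_1:=0$, $\tilde x_{n+1}:=1$ and $\tilde x_j:=(x_{j-1}+x_j)/2$ for $2\le j\le n$. The *cell* of unit $k$ is the possibly empty interval $C_k(x):=(\tilde x_k,\tilde x_{k+1})$. The *winning unit* at $\omega\in\mathbb R$ is
$$k(x,\omega):=1+\#\{j\in\{2,\dots,n\}:\ \tilde x_j<\omega\}.$$
It equals $k$ on $C_k(x)$, and for $x\in F_n^+$ it is the least index minimizing $|\omega-x_k|$. We shall often use that
$$\omega<x_i\ \Rightarrow\ k(x,\omega)\le i,\qquad\qquad \omega>x_i\ \Rightarrow\ k(x,\omega)\ge i.\tag{1}$$

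**THE ALGORITHM.** As in [5, Section 1], the initial state $X^0$ belongs to $F_n^+$. The recursion is
$$X^{t+1}=X^t-\varepsilon_{t+1}H(X^t,\omega^{t+1}),\qquad H_i(x,\omega):=\sigma(|k(x,\omega)-i|)\,(x_i-\omega),$$
where the deterministic steps $\varepsilon_t\in(0,1)$ satisfy
$$\sum_t\varepsilon_t=+\infty,\qquad\sum_t\varepsilon_t^2<+\infty.\tag{2}$$
Set $g_i(x,\omega):=\sigma(|k(x,\omega)-i|)f(\omega)$. The mean function $h(x):=\mathbb E\,H(x,\omega^1)$ has components
$$h_i(x)=\int_{\mathbb R}(x_i-\omega)\,g_i(x,\omega)\,d\omega=\sum_{k=1}^n\sigma(|k-i|)\int_{\tilde x_k}^{\tilde x_{k+1}}(x_i-\omega)f(\omega)\,d\omega,\tag{3}$$
so it is continuous on $\overline{F_n^+}$. Its zeros are the *equilibrium points*.

**BACKGROUND AND EARLIER RESULTS.** We keep the terminology of [5].

**DEFINITION 1.** An equilibrium point $x^*$ is *stable* if it has a *stable attracting area*. This is a neighborhood $\Gamma$ of $x^*$ such that the solutions of the ODE $\dot z=-h(z)$ issued from $\Gamma$:

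(i) remain in $\Gamma$ for all positive times;

(ii) converge to $x^*$;

(iii) remain within any prescribed distance of $x^*$, provided they start close enough to it.

The algorithm *conditionally a.s. converges* to $x^*$ if $x^*$ is stable and, for every compact $K\subset\Gamma$, $X^t\to x^*$ a.s. on the event $\{X^t\in K\text{ infinitely often}\}$.

**THEOREM 1** (Fort and Pagès [5, Theorem 2]). *Suppose that (2) holds, that $f|_{(0,1)}$ extends continuously to $[0,1]$, and that*
$$(\mathscr S)\qquad (n\ge2,\ \sigma(1)<1)\quad\text{or}\quad(n\ge3,\ \sigma(2)<1)\quad\text{or}\quad(n\ge5,\ \sigma(3)<1).$$
*Suppose also that $\log f$ is either strictly concave, or concave with $f(0^+)+f(1^-)>0$. Then every equilibrium point $x^*\in\overline{F_n^+}$ belongs to $F_n^+$, and $X^t$ conditionally a.s. converges to $x^*$.*

The two-neighbor algorithm had been treated by Cottrell and Fort [3] and by Bouton and Pagès [2]. Two methods have been used for general $\sigma$.

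*Linearization.* The proof in [5] locates $x^*$ by a case analysis on its largest cluster of equal components. It then computes $\nabla h(x^*)$ and finds the sign of the row sums from the mixed second derivatives of auxiliary functions. Gershgorin's lemma or a refinement of it is applied in six cases, and the Kushner–Clark theorem [9] concludes.

*Cooperative systems.* Sadeghi [10] and Benaïm, Fort and Pagès [1] later obtained unconditional a.s. convergence from the fact that the ODE is cooperative. In [1], uniqueness of the equilibrium comes from the index formula for vector fields, and convergence from a theorem of Hirsch. As stated in the survey [4, Theorem 2], that result keeps the above alternative on $\log f$ and requires $\sigma(k+1)<\sigma(k)$ for some $k<(n-1)/2$.

The contribution of this paper is thus the proof rather than the statement. We show that, among the components of a state $x\ne x^*$ that are farthest from their equilibrium values, one is strictly pulled back by the ODE (Lemma 3). Choosing the *first* index that maximizes $x_i-x_i^*$ makes the inequality strict, with no irreducibility argument and no use of the alternative on $\log f$. Stability and convergence follow directly.

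Several ingredients have precedents. Looking at a maximal component is the idea behind Gershgorin's lemma. Our comparison of winning units is an integrated form of the cooperativity found in [5, Lemma 6], [10] and [1]. Log-concavity is a classical hypothesis in scalar quantization (Trushkin [11], Kieffer [7]), and it enters here through the standard monotone likelihood ratio inequality. The closest precedent we know for this step is in Jourdain and Pagès [6, proof of Theorem 2.1], on dual quantization. They bound the row sums of a Hessian by comparing $f'/f$ with its value at $x_i$ and using the equilibrium equation. They also study a Lloyd-type map in the sup norm. The time interpolation in Section 2 is that of the ODE method [9].

Section 1 deals with the equilibrium points and the comparison lemma, and Section 2 with convergence. The outside tools are Peano's existence theorem, the a.e. differentiability of Lipschitz functions, the convergence of $L^2$-bounded martingales and, only for the existence of $x^*$, Brouwer's theorem.

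Throughout, $\|x\|:=\max_i|x_i|$. By *reflection* we mean replacing $f$ by $f(1-\cdot)$ and $x$ by $(1-x_{n+1-i})_{1\le i\le n}$. This preserves our assumptions and, by (3), changes $h_i(x)$ into $-h_{n+1-i}(x)$.

## 1. The equilibrium points

### 1.1. Existence and location

The first proposition is in [5, Propositions 1 and 2]. We include a proof for completeness.

**PROPOSITION 1.** *The algorithm never leaves $F_n^+$, and $h$ has a zero in $\overline{F_n^+}$.*

PROOF. Let $x\in F_n^+$, $\omega\in[0,1]$, $\varepsilon\in(0,1)$ and $y:=x-\varepsilon H(x,\omega)$. Then
$$y_i-\omega=\lambda_i(x_i-\omega),\qquad\lambda_i:=1-\varepsilon\sigma(|k(x,\omega)-i|)\in(0,1],$$
so $0<y_i<1$. The inequality $y_i<y_{i+1}$ is clear if $x_i\le\omega\le x_{i+1}$. It also holds otherwise, since (1) gives $\lambda_i\le\lambda_{i+1}$ when $\omega<x_i$, and $\lambda_i\ge\lambda_{i+1}$ when $\omega>x_{i+1}$. Hence $y\in F_n^+$.

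By averaging over $\omega$ and by continuity, $\mathrm{Id}-\varepsilon h$ maps the compact convex set $\overline{F_n^+}$ into itself. Brouwer's theorem provides a zero of $h$. □

The next proposition uses the condition
$$(\mathscr S')\qquad\sigma(\lceil n/2\rceil)<1,$$
which follows from $(\mathscr S)$ because $\sigma$ is nonincreasing.

**PROPOSITION 2.** *Let $x\in\overline{F_n^+}$ be an equilibrium point.*

(a) *One has $0<x_1\le x_n<1$.*

(b) *If $(\mathscr S')$ holds, then $x\in F_n^+$.*

PROOF. (a) If $x_1=0$, let $j$ be the last index with $x_j=0$. The integrand of $h_j(x)$ is nonpositive, and it is negative on the nonempty cell $C_j(x)$. This contradicts $h_j(x)=0$. By reflection, $x_n<1$.

(b) Let $q$ be the least integer with $\sigma(q)<1$, so that $q\ge1$ and $2q-1\le n$. Let $T:=\{j\in\{1,\dots,n-1\}:x_j=x_{j+1}\}$. We claim that
$$j\in T,\quad k\in\{j+1-q,\ j+q\},\quad1\le k\le n\qquad\Longrightarrow\qquad k-1\in T.\tag{4}$$
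Indeed, for $j\in T$,
$$0=h_j(x)-h_{j+1}(x)=\int(x_j-\omega)\,[g_j(x,\omega)-g_{j+1}(x,\omega)]\,d\omega .$$
The integrand is nonnegative by (1), so $g_j(x,\cdot)=g_{j+1}(x,\cdot)$ a.e. For $k$ as in (4), the distances from $k$ to $j$ and to $j+1$ are $q-1$ and $q$, in some order. As $\sigma(q-1)\ne\sigma(q)$, the cell $C_k(x)$ must be empty, whence $\tilde x_k=x_k$. Since $x_1>0$, this means that $k\ge2$ and $x_{k-1}=x_k$, which proves (4).

Suppose that $T$ is nonempty, and let $j:=\min T$. Since $j-q\notin T$, (4) forces $j+1-q\le0$. Thus $j+q\le2q-1\le n$, and (4) gives $j':=j+q-1\in T$. Applying (4) to $j'$, with $k=j'+1-q=j$, gives $j-1\in T$, a contradiction. □

### 1.2. Comparison with a translate of the equilibrium

We shall prove the following statement. It contains Theorem 1, since $(\mathscr S)$ implies $(\mathscr S')$.

**THEOREM 2.** *Suppose that (2) holds and that $\log f$ is concave on $(0,1)$. Then $h$ has exactly one zero $x^*$ in $\overline{F_n^+}$, and $X^t\to x^*$ a.s. for every $X^0\in F_n^+$. If moreover $(\mathscr S')$ holds, then $x^*$ belongs to $F_n^+$ and is stable.*

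The proof rests on the next lemma.

**LEMMA 3.** *Suppose that $\log f$ is concave on $(0,1)$, and let $x^*$ be an equilibrium point. Then every $x\in\overline{F_n^+}\setminus\{x^*\}$ satisfies*
$$\exists\,i:\qquad|x_i-x_i^*|=\|x-x^*\|\quad\text{and}\quad(x_i-x_i^*)\,h_i(x)>0.\tag{5}$$

PROOF. Let $c:=\|x-x^*\|>0$. By reflection, we may assume that $c=\max_j(x_j-x_j^*)$. Let $i$ be the **first** index with $x_i-x_i^*=c$. Since $f(x_i^*)>0$ by Proposition 2(a), we may define
$$r:=\frac{f(x_i)}{f(x_i^*)}\ge0,\qquad D(\omega):=g_i(x,\omega)-r\,g_i(x^*,\omega-c).$$
Translating the integral that defines $h_i(x^*)=0$ gives
$$h_i(x)=h_i(x)-r\,h_i(x^*)=\int_{\mathbb R}(x_i-\omega)\,D(\omega)\,d\omega.\tag{6}$$

*The integrand is nonnegative.* We compare the two factors of $g_i$ separately. For all real $a\le b$,
$$f(a-c)\,f(b)\le f(a)\,f(b-c).\tag{7}$$
This is trivial if the left side vanishes. Otherwise it follows from the concavity of $\log f$ on $[a-c,b]$, since $a$ and $b-c$ lie in this interval and have the same sum as its endpoints.

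Next, put $k:=k(x,\omega)$ and $k^*:=k(x^*,\omega-c)$. As $\tilde x_j\le\tilde x_j^*+c$ for every $j$, we have $k^*\le k$. Hence (1), and (7) with $\{a,b\}=\{\omega,x_i\}$, yield
$$\begin{aligned}
\omega<x_i&\quad\Longrightarrow\quad k^*\le k\le i\quad\text{and}\quad f(\omega)\ge r f(\omega-c),\\
\omega>x_i&\quad\Longrightarrow\quad i\le k^*\le k\quad\text{and}\quad f(\omega)\le r f(\omega-c).
\end{aligned}$$
Since $\sigma$ is nonincreasing, $D(\omega)\ge0$ in the first case and $D(\omega)\le0$ in the second.

*The integrand is positive on an interval.* Let $l$ be the least index in $\{1,\dots,i\}$ with $\sigma(i-l)>0$. Then
$$g_i(x,\cdot)>0\ \text{ on }(\tilde x_l,x_i),\qquad\qquad g_i(x^*,\cdot)=0\ \text{ on }(-\infty,\tilde x_l^*).$$
Moreover,
$$\tilde x_l<\tilde x_l^*+c\le x_i.$$
The second inequality holds because $\tilde x_l^*\le x_i^*$. The first reads $0<c$ if $l=1$. If $l\ge2$, it follows from $x_l\le x_l^*+c$ and $x_{l-1}<x_{l-1}^*+c$, the latter by the choice of $i$.

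So the integrand in (6) is positive on the nonempty interval $(\tilde x_l,\tilde x_l^*+c)$, and $h_i(x)>0$. □

## 2. Stability and almost sure convergence

Property (5) is a sup-norm version of the Robbins–Monro condition. The following lemma uses nothing else about $h$, and its first part serves for both the ODE and the algorithm.

**LEMMA 4.** *Let $K\subset\mathbb R^n$ be compact, let $x^*\in K$, and let $h:K\to\mathbb R^n$ be continuous, with $h(x^*)=0$. Suppose that every $x\in K\setminus\{x^*\}$ satisfies (5).*

(a) *If $z:\mathbb R_+\to K$ is Borel and $e(u):=z(u)+\int_0^uh(z(v))\,dv$ has a limit in $\mathbb R^n$ as $u\to+\infty$, then $z(u)\to x^*$.*

(b) *Any closed ball $\Gamma$ of positive radius, centered at $x^*$ and contained in the interior of $K$, is a stable attracting area.*

PROOF. (a) Suppose that $c:=\limsup_{u\to\infty}\|z(u)-x^*\|>0$. Choose $u_m\to\infty$ such that $z(u_m)\to x$ with $\|x-x^*\|=c$, and take $i$ as in (5). Say $x_i-x_i^*=c$ and $h_i(x)>0$; the other sign is symmetric. Since $e$ converges,
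$$z(u_m-s)=x+\int_{u_m-s}^{u_m}h(z(v))\,dv+o(1)\qquad\text{uniformly in }s\in[0,1].\tag{8}$$
We have $h_i\ge h_i(x)/2$ on a neighborhood of $x$ in $K$. As $h$ is bounded, (8) shows that for some $\tau\in(0,1]$ and all large $m$, the path $z$ lies in this neighborhood throughout $[u_m-\tau,u_m]$. Taking $s=\tau$ in (8) then gives
$$z_i(u_m-\tau)-x_i^*\ge c+\tau h_i(x)/2+o(1),$$
which contradicts the definition of $c$.

(b) Let $z$ solve the ODE in $K$ on some interval. The function $V(u):=\|z(u)-x^*\|$ is Lipschitz. Let $u$ be an interior time at which $V$ is differentiable. If $V(u)=0$, then $V'(u)=0$. Otherwise, take $i$ as in (5) for $x=z(u)$. The nonnegative function $V-|z_i-x_i^*|$ vanishes at $u$, hence so does its derivative, and
$$V'(u)=-|h_i(z(u))|<0.$$
Thus $V$ is nonincreasing. Solutions issued from $\Gamma$ exist by Peano's theorem. They cannot leave the compact set $\Gamma$, so they extend to $\mathbb R_+$ and satisfy (i) and (iii) of Definition 1. They satisfy (ii) by part (a), because $e$ is constant along a solution. □

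PROOF OF THEOREM 2. A zero $x^*$ exists by Proposition 1 and is unique by Lemma 3. Lemma 3 also allows us to apply Lemma 4 with $K=\overline{F_n^+}$. Under $(\mathscr S')$, Proposition 2(b) puts $x^*$ in the open set $F_n^+$, and Lemma 4(b) shows that it is stable.

It remains to prove convergence. The sequence
$$M^t:=X^t+\sum_{s=1}^t\varepsilon_sh(X^{s-1})$$
is a martingale, whose increments $\varepsilon_t\,[h(X^{t-1})-H(X^{t-1},\omega^t)]$ have norm at most $2\varepsilon_t$. By (2) it is bounded in $L^2$, so it converges a.s.

Let $T_0:=0$ and $T_t:=\varepsilon_1+\dots+\varepsilon_t$, so that $T_t\to+\infty$. Define $z(u):=X^t$ for $u\in[T_t,T_{t+1})$. On this interval,
$$e(u)=M^t+(u-T_t)\,h(X^t),\qquad\text{hence}\qquad\|e(u)-M^t\|\le\varepsilon_{t+1}.$$
Therefore $e$ converges a.s., and Lemma 4(a) gives $X^t\to x^*$ a.s. This proves Theorem 2, and with it Theorem 1. □

## 3. Concluding remarks

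1. Condition $(\mathscr S')$ is also necessary for $x^*\in F_n^+$. If $\sigma(m)=1$ with $m=\lceil n/2\rceil$, then $g_m=g_{m+1}=f$, so that $x_m^*=x_{m+1}^*=\mathbb E\,\omega^1$.

2. If the initial state is not ordered, $X^t\to x^*$ still holds a.s. on the event that the algorithm enters $F_n^+$. To see this, condition on the past at the entrance time and apply Theorem 2 with the shifted steps.

3. The proof in [5] shows along the way that the eigenvalues of $\nabla h(x^*)$ have positive real parts. This is not part of Theorem 1 and was not needed above, but it matters for rates of convergence. The Appendix recovers it from (6).

## APPENDIX

**PROPOSITION 5.** *If $\log f$ is concave on $(0,1)$ and $(\mathscr S')$ holds, then every eigenvalue of $A:=\nabla h(x^*)$ has a positive real part.*

PROOF. As $f$ is continuous on $(0,1)$, (3) shows that $h$ is $C^1$ on $F_n^+$. Let $v$ satisfy $\max_jv_j=\|v\|=1$, and follow the proof of Lemma 3 with $x=x^*+cv$ for small $c>0$. The indices $i$ and $l$ do not depend on $c$. With $a:=\tilde x_l^*$, we have $\tilde x_l=a+\theta c$ for a constant $\theta<1$, and $a=\theta=0$ if $l=1$.

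Fix $b\in(a,x_l^*)$. Keeping only the range $\omega\le b+c$ in (6) gives, for small $c$,
$$h_i(x^*+cv)\ge(x_i^*-b)\,\sigma(i-l)\left[\int_{a+\theta c}^{b+c}f-\frac{f(x_i^*+c)}{f(x_i^*)}\int_a^bf\right].$$
Let $\rho$ be the right derivative of $\log f$ at $x_i^*$. Dividing by $c$ and letting $c\downarrow0$, we get
$$(Av)_i\ge(x_i^*-b)\,\sigma(i-l)\left[f(b)-\theta f(a^+)-\rho\int_a^bf\right].$$
If $f(a^+)>0$, the bracket tends to $(1-\theta)f(a^+)>0$ as $b\downarrow a$. Otherwise $a=0$ and $f$ increases near $0$, so the bracket is at least $(1-|\rho|b)f(b)>0$ for small $b$. Hence $(Av)_i>0$.

By reflection and homogeneity, the linear field $v\mapsto Av$ satisfies (5) at every $v\ne0$, with $0$ in place of $x^*$. Lemma 4(b) then gives $e^{-uA}v\to0$ as $u\to+\infty$ for every $v$, which is equivalent to the claim. □
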